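# Learning to Play Against Automata of Any Size: Tight Rates When Only the Target Cycle Is Easy to Reach

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An opponent who follows a fixed mechanical rule in a repeated game can often be made to concede much more than the value of the game. If the rule is unknown, it must be discovered during play. This is hard for two reasons: each experiment costs payoff, and each experiment moves the opponent to a new internal state, which we can neither see nor reset.

The standard model of such an opponent is a finite automaton. Gilboa and Samet [7] showed how to learn an optimal reply in exponentially many rounds. Fortnow and Whang [5] showed that this many may be needed, since a profitable state can be hidden behind a combination lock. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [6] considered *probabilistic state automata*, which choose each action by tossing a coin attached to the current state. Their main theorem [6, Theorem 5.1] builds on work of Ron and Rubinfeld [12]. It gives an efficient algorithm for any game, provided the automaton has polynomial *cover time*, so that random play quickly visits every state. No explicit rate of convergence is given.

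To our knowledge this has remained the most general efficient guarantee in the model. Later work on hidden-state environments makes other tradeoffs. Even-Dar, Kakade and Mansour [3] need neither resets nor a bound on the number of states, but their convergence time is exponential in a horizon time of the optimal policy. Jin et al. [8] and Uehara et al. [14] handle hidden deterministic transitions efficiently, but they use resets and assume that observations distinguish the states. Ronca and De Giacomo [13] allow more general transitions. They also use resets, and their bounds depend on the number of states, on the state that is hardest to reach, and on a distinguishability parameter.

Here we show that the automaton need not be covered, or even be finite. To earn the payoff of a cycle, it is enough that random play quickly reaches *the states of that cycle*. We use no resets and assume no separation between the coins. We also determine the best possible rate of learning.

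For an illustration, take an automaton with cover time $C$ and let one of its transitions offend the adversary. While offended, the adversary tosses a coin whose bias is an arbitrary function of everything we have played since the offense. When we play $000$ it forgives us and completes the transition. This adversary may need infinitely many states, so there is no hope of modeling it. Yet random play still reaches each original state in $O(C)$ rounds, and our algorithm earns the payoff of the best cycle that gives no offense.

In summary, suppose the states of a cycle are reached by random play within $H$ rounds, and the automaton has at most $n\le\infty$ states. In Section 3 we give a polynomial-time algorithm, which does not know $H$, whose total payoff after $T$ rounds falls short of the cycle's by at most
$$\mathrm{poly}(H,\log T)\cdot\min\{n^{1/3}T^{2/3},\;T^{3/4}\}.$$
In Section 4 we prove that this is optimal for all $n$ and $T$, up to factors polynomial in $H$ and $\log T$, even for computationally unbounded learners. In particular, the optimal exponent is $2/3$ for the class treated in [6], and $3/4$ when the number of states is unrestricted. We have not optimized the polynomial in $H$, and we do not claim that it is tight.

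## 2 Models and Definitions

We use the model of [6], but allow infinitely many states. A game is a fixed $2\times2$ matrix $G$ with rational entries, scaled to lie in $[0,1]$. The learner receives $G_{a,b}$ when it plays $a$ and the adversary plays $b$. In *penny-matching* the payoff is 1 if $a=b$, and in *contract* it is 1 if $a=b=1$. All other payoffs in these two games are 0.

A *probabilistic state automaton* (PSA) is a tuple $M=(Q,q_0,\gamma,\tau)$, where $Q$ is finite or countable and $q_0$ is the starting state. In state $q$ the adversary plays 1 with probability $\gamma(q)$, using a fresh coin. The learner simultaneously plays some $a\in\{0,1\}$, and the state becomes $\tau(q,a)$. States are never observed. The learner's payoff in round $t$ is $Y_t$.

A *word* is a sequence of learner actions, and $u[t]$ is the prefix of $u$ of length $t$. We write $q\cdot u$ for the state reached by playing $u$ from $q$, and $r(q,u)$ for the expected total payoff along the way. The *value* of a cycle in the transition graph is its expected payoff per round.

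A state $z$ is *$H$-accessible* if, from every state, a uniformly random word of length $H$ visits $z$ with probability at least $1/2$. Since such a walk visits at most $H+1$ states, at most $2(H+1)$ states are $H$-accessible. Let $V_H$ be the largest value of a simple cycle whose states are all $H$-accessible, with $V_H=-\infty$ if there is none. Define
$$\mathit{REGRET}_H(T)=T\,V_H-\sum_{t=1}^T Y_t .$$

The *cover time* of $M$ is the least $C$ such that, from every state, a random word of length $C$ visits all states with probability greater than $1/2$. In that case $|Q|\le C+1$ and every state is $C$-accessible.

The *initialization time* of an algorithm, for given $\epsilon$ and $\delta$, is the number of rounds after which, with probability $1-\delta$, its average payoff is never more than $\epsilon$ below the best expected average payoff attainable against $M$.

The *shortfall at level $\lambda$* of a stretch of $t$ rounds is $\lambda t$ minus the payoff actually received in them. The learner can observe this quantity. Finally, for $\nu\in\{1,2,\dots,\infty\}$ let
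$$\Phi_\nu(T)=\min\{\nu^{1/3}T^{2/3},\;T^{3/4}\}.$$
Logarithms are to base 2, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Games Against Automata with Accessible Cycles

The algorithm of [6] tries to approximate the whole adversary. Ours samples a few states, tentatively allows every transition among them, and deletes a transition only when an experiment refutes it. It orients itself using the fact that a random word collapses the relevant states, however many, onto a small set.

Several ingredients come from earlier work. Orientation by a homing sequence that grows whenever an inconsistency appears is due to Rivest and Schapire [11], as is tracing a wrong prediction to a single transition. Averaging out noise by repeating a word and trying every period is due to Dean et al. [2], and is used in [6]. Ron and Rubinfeld [12] name states by the prefixes of a random walk. Ortner [10] plays optimistically chosen cycles when the states are visible. Aiming at a prescribed payoff level, and dropping candidates that fall behind it, is familiar from work on satisficing, such as [4].

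**Theorem 3.1** *For any game $G$ there is an algorithm that takes as input $\nu\in\{1,2,\dots,\infty\}$ and $\delta\in(0,1/2)$, uses time polynomial in $t$ and $\log(1/\delta)$ in round $t$, and has the following property. Against any PSA, with probability at least $1-\delta$,*
$$\mathit{REGRET}_H(T)=O\!\left((H\log(T/\delta))^{11}\,\Phi_\nu(T)\right)$$
*simultaneously for all $T\ge1$ and all $H\ge 1$ with $|Q|\le\nu H$. For $\nu=\infty$ there is no condition on $Q$.*

The bound in the introduction is the case $\nu=n$. The two extreme choices of $\nu$ require no knowledge of the adversary's parameters.

**Corollary 3.2** *(a) Against a PSA with $n$ states in which some cycle of maximum value has only $H$-accessible states, the algorithm with $\nu=\infty$ has initialization time $O(n/\epsilon)+\tilde O(H^{44}/\epsilon^4)$, whatever the cover time.*

*(b) Against a PSA with cover time $C$, the algorithm with $\nu=1$ has initialization time $\tilde O((C+1)^{33}/\epsilon^3)$.*

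**Proof:** A walk decomposes into simple cycles and a path with fewer than $n$ edges. So if $V$ is the maximum value of a cycle, no strategy expects more than $TV+n$ in $T$ rounds. Now apply the theorem, taking $H=C+1$ in (b). □(Corollary 3.2)

The term $n/\epsilon$ in (a) only accounts for payoff that a strategy knowing $M$ might collect before entering a cycle.

**Proof of Theorem 3.1:** Until the last paragraph of the proof, the horizon $T$ is known and the starting state is arbitrary. Let $\Lambda=\lceil c\log(T/\delta)\rceil$ for a sufficiently large constant $c\ge2$. Most of the work is in a procedure that either maintains a prescribed payoff level or gives up cheaply.

**Lemma 3.3** *Let $\lambda\in[0,1]$, and let $H$ and $1/\eta$ be positive integers not exceeding $T$. Put*
$$m=H\Lambda+1,\qquad \kappa=\min\{\nu,1/\eta\},\qquad v=\lambda+9m^2\eta .$$
*There is a procedure $\mathrm{HOLD}(\lambda,H,\eta)$, running in time polynomial in $T$ and $\Lambda$, that plays for at most $T$ rounds, may give up, and satisfies the following from any starting state.*

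*(a) Against every PSA, its shortfall at level $\lambda$ is at all times $O(m^{17}\kappa/\eta^2)$.*

*(b) If $|Q|\le\nu H$ and $v\le V_H$, it gives up with probability at most $\delta/(4T)$.*

We describe the procedure in Section 3.1 and analyze it in Section 3.2. Section 3.3 shows how to choose its arguments.

### 3.1 Playing for a Given Level

If $v>1$, the procedure gives up at once. Otherwise it sets
$$\ell=m-1,\quad L=\min\{3\nu m^2,1/\eta\},\quad \alpha=\frac{\eta}{34m},\quad N=(4H)^4\Lambda,\quad U=4m^3\kappa,\quad B_0=\frac{c_0m^9\kappa}{\eta^2},$$
where $c_0$ is a sufficiently large constant. Note that $m\ge3$.

**Trials.** The procedure draws one uniformly random word $w$ of length $\ell$. A *connector* is a word $gw$, where $g$ is a fresh random word with uniform letters and with length uniform in $\{\ell,\dots,\ell+H\}$. A connector has length at most $3\ell$.

A *trial* of a word $u$ draws two connectors $\rho$ and $\rho'$, plays $\rho$, and then plays copies of $u\rho'$. The trial is *cut off* as soon as its own shortfall at level $\lambda$ exceeds $B_0$. Every round played by HOLD belongs to a trial.

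An *endless* trial has no other stopping rule. A *measuring* trial has an accuracy $\beta$. It is *coarse* if $\beta=1$ and *fine* if $\beta=\alpha$. It plays copies numbered $0,\dots,mR$, where $R=U\Lambda/\beta^2$. Measuring trials will be made only with $|u|\le U$. Hence a coarse trial lasts $O(m^8\kappa^2)$ rounds, which is less than $B_0$, and it is never cut off.

After a complete measuring trial, for $1\le p\le m$ and $0\le t\le |u|$, let $F^p(t)$ be the payoff of the first $t$ rounds of a copy, averaged over the copies numbered $m,m+p,\dots,m+(R-1)p$. The trial's *profile* is $F=F^1$. A fine trial is *steady* if $|F^p(t)-F(t)|\le2\alpha$ for all $p$ and $t$.

**Nodes.** The procedure grows a binary tree. A node has a depth $j$, a word $h$, and a list of conditions $(s,\theta,\sigma)$ with $s\le|h|$ and $\sigma=\pm1$. A function $F$ *meets the node with margin $\mu$* if $\sigma(F(s)-\theta)>\mu$ for every condition on the list. The root has depth 0, the empty word, and no conditions.

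Nodes are processed one at a time. Processing ends when the node is *discarded* or is *split* into two children. The procedure gives up if no unprocessed node remains, or when an $m$-th split occurs. So fewer than $2m$ nodes are processed, each of depth at most $m-1$. When the processing of a node begins, a fresh uniformly random word $y$ of length $\ell$ is drawn.

**Probes.** A probe $(i,e)$, where $0\le i\le\ell$ and $1\le|e|\le L$, measures the payoff of $e$ when it is played after $h\,y[i]$. Precise measurement takes many repetitions, so the probe first shortens $e$ to a prefix that is cheap to repeat. Put
$$u=h\,y[i]\,e,\qquad t_0=|h|+i,\qquad D=8m(j+1).$$
The probe makes $N$ *attempts*, each consisting of two trials.

1. Make a coarse trial of $u$, with profile $F$. Let $t$ be the least length in $(t_0,|u|]$ with $vt-F(t)\ge D-2$. If there is none, let $t=|u|$.
2. Make a fine trial of $u[t]$. It is *accepted, with length $t$,* if it is not cut off, it is steady, its profile $F$ meets the node with margin $3\alpha$, and either $t=|u|$ or $vt-F(t)\ge D-4$.

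If no trial is accepted, the node is discarded. Otherwise let $t^*$ be the least accepted length, and let $F^*$ be the profile of an accepted trial of that length. For each $s\le t^*$, sort the values $F(s)$ of all accepted profiles.

Suppose that for some $s$ two consecutive values differ by more than $10\alpha$, and let $\theta$ be their midpoint. Then the node is split. Both children receive the word $u[t^*]$ and the old conditions. One also receives $(s,\theta,+1)$, and the other $(s,\theta,-1)$.

If there is no such $s$, the probe *answers* with the length $t^*-t_0\ge1$ and the function
$$f(t)=F^*(t_0+t)-F^*(t_0),\qquad 0\le t\le t^*-t_0 .$$

A split lengthens $h$ by at most $\ell+L$. Therefore $|u|\le m(\ell+L)\le U$, as promised.

**Processing a node.** The following steps are carried out, unless a probe discards or splits the node first.

*Step 1.* For each $0\le i\le \ell$ and each action $a$, make the probe $(i,a)$ and let $\hat r(i,a)=f(1)\in[0,1]$. Form the multigraph on $\{0,\dots,\ell\}$ that has, for all $i,a,i'$, an edge $(i,a,i')$ from $i$ to $i'$ of weight $\hat r(i,a)$.

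*Step 2.* Find a simple cycle of mean weight at least $v-\eta$, using Karp's polynomial-time algorithm for the optimum mean cycle [9]. If there is none, discard the node. Otherwise let its edges be $(i_b,a_b,i_{b+1})$, with $b$ taken modulo the length $k\le m$. Let $e_b$ be the infinite periodic word $a_ba_{b+1}\cdots$.

Make the probes $(i_b,e_b[L])$ for all $b$. Call the answers $f_b$, and let $t^\circ$ be the least of their lengths. If for some $b$ and some $1\le t\le t^\circ$,
$$|f_b(t)-\hat r(i_b,a_b)-f_{b+1}(t-1)|>3\eta, \tag{1}$$
delete the edge $(i_b,a_b,i_{b+1})$ and repeat Step 2. Otherwise go to Step 3.

*Step 3.* Make $N$ successive endless trials of the word $h\,y[i_0]\,e_0[1/\eta]$. If all are cut off, discard the node.

The multigraph starts with $2m^2$ edges, so a node makes $O(m^3)$ probes. Since $N=O(m^4)$, the whole procedure makes $O(m^8)$ trials. The shortfall of a trial never exceeds $B_0+1$. This proves part (a) of Lemma 3.3, and the running time is clearly polynomial.

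### 3.2 Why an Attainable Level Is Held

Assume now that $|Q|\le\nu H$ and $v\le V_H$. Fix a simple cycle $Z$ of value at least $v$ whose states are $H$-accessible, and fix a state $z$ on it. Define
$$K=\{z\cdot w' : w'\text{ is a suffix of }w\},\qquad x_0=z\cdot w ,$$
where the empty suffix is included. Then $x_0\in K$ and $|K|\le m$.

Call a trial of $u$ *faithful* if $\rho$ leaves the adversary in $x_0$ and $x_0\cdot u\rho'=x_0$. In a faithful trial every copy starts in $x_0$. At a node with words $h$ and $y$, put $q_i=x_0\cdot h\,y[i]$ for $0\le i\le\ell$. (The starting state of $M$ plays no role in this section, so we reuse the symbol $q_0$.)

**Lemma 3.4** *With probability at least $1-\delta/(4T)$, all of the following hold.*

*(E1) In every trial of a word $u$, the connector $\rho$ leads into $K$, and $x\cdot u\rho'\in K$ for all $x\in K$.*

*(E2) In every complete measuring trial, each $F^p(t)$ is within $\beta$ of the average of $r(x,u[t])$ over the starting states $x$ of the copies used in $F^p$.*

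*(E3) In every stretch of $t$ rounds, the payoff received is at least the sum of the conditional expected payoffs of those rounds, minus $\eta t+\Lambda/\eta$.*

*(E4) Every complete probe contains an attempt in which both trials are faithful, and no node makes $N$ unfaithful endless trials.*

*(E5) At every node processed, $q_0,\dots,q_\ell$ include all states of $Z$.*

**Proof:** From any fixed state, a random word of length at least $\ell=H\Lambda$ misses a given $H$-accessible state with probability at most $2^{-\Lambda}$. This handles (E5), because $y$ is drawn after $x_0\cdot h$ is determined.

For (E1), consider a connector $gw$. We must follow it from at most $m$ states: either the current state, or the states $x\cdot u$ with $x\in K$. These are determined before $g$ is drawn. So except with probability $m2^{-\Lambda}$, the word $g$ visits $z$ from each of them. It then leads each of them into
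$$K_g=\{z\cdot g' : g'\text{ is a suffix of }g\}.$$
We may imagine that all the words $g$ were drawn in advance, independently of $w$. The set $K_g$ depends only on $g$ and has at most $2m$ elements. So except with probability $2m2^{-\Lambda}$, the word $w$ visits $z$ from every state of $K_g$. It then leads all of $K_g$ into $K$.

For (E2), condition on the past and on the two connectors. If the trial were allowed to finish, its sequence of states would be fixed and its payoffs independent. The quantity $RF^p(t)$ is a sum of at most $RU$ of these payoffs. By Hoeffding's inequality, it deviates from its mean by more than $R\beta$ with probability at most $2e^{-2\Lambda}$.

For (E3), the Azuma–Hoeffding inequality bounds the probability of a downward deviation of $\sqrt{t\Lambda}$ by $e^{-2\Lambda}$, and $\sqrt{t\Lambda}\le\eta t+\Lambda/\eta$.

For (E4), note that a random walk from any state $q$ is at $z$ at one of the times $\ell,\dots,\ell+H$ with probability at least $1/2$. Hence $\Pr[q\cdot g=z]\ge1/(4H)$, and in that case $q\cdot gw=x_0$. So, given the past, a trial is faithful with probability at least $(4H)^{-2}$, and both trials of an attempt are faithful with probability at least $(4H)^{-4}$. The probability of $N$ failures is at most $e^{-\Lambda}$.

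The number of events considered is bounded by a fixed polynomial in $T$ and $\Lambda$. A union bound proves the lemma when $c$ is large enough. □(Lemma 3.4)

We assume (E1)–(E5) and show that the procedure does not give up. First we bound the size of the tree.

**Lemma 3.5** *Every accepted trial of a word $u$, with profile $F$, has a* witness *$x\in K$ such that $|F(s)-r(x,u[s])|\le3\alpha$ for all $s\le|u|$. Moreover, at most $m-1$ splits occur.*

**Proof:** By (E1), the starting states of the copies form an orbit of the map $x\mapsto x\cdot u\rho'$ from $K$ to itself. Let $x$ be the starting state of copy $m$. It recurs with some period $p\le m$, so all copies used in $F^p$ start in $x$. By (E2) and steadiness, $x$ is a witness.

Assign to each node the set of $x\in K$ for which $s\mapsto r(x,h[s])$ meets the node with margin 0. A child's word extends its parent's, so two siblings receive disjoint subsets of their parent's set.

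Both subsets are nonempty. Indeed, at a split there are accepted profiles more than $5\alpha$ above and below $\theta$ at $s$. These profiles meet the parent with margin $3\alpha$, so their witnesses belong to the two children. Thus the leaves of the tree have disjoint nonempty subsets of $K$, and there are at most $m$ leaves. □(Lemma 3.5)

Define the *deficit* of a word $u$ from a state $q$ by
$$d(q,u)=v|u|-r(q,u).$$
Deficits add along a walk, and each letter adds at most 1. By (E3) and the definition of $v$, any stretch of $t$ rounds satisfies
$$\text{shortfall at level }\lambda\;\le\;\text{deficit}-8m^2\eta t+\Lambda/\eta. \tag{2}$$

Call a node of depth $j$ *good* if $s\mapsto r(x_0,h[s])$ meets it with margin $4\alpha$, and $d(x_0,h[s])\le8mj$ for all $s\le|h|$. The root is good. The procedure cannot tell which nodes are good, but at such nodes its probes are reliable.

**Lemma 3.6** *A probe $(i,e)$ at a good node does not discard the node. If it splits the node, one child is good. If it answers with length $t'$ and function $f$, then*

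*(i) $|f(t)-r(q_i,e[t])|\le\eta$ for all $t\le t'$, and*

*(ii) either $t'=|e|$ or $d(q_i,e[t'])>m+5$.*

**Proof:** By (E4), some attempt has two faithful trials. Let $\bar t$ be the length chosen by its coarse trial, whose profile is within 1 of $s\mapsto r(x_0,u[s])$.

For $s\le t_0$ we have $d(x_0,u[s])\le8mj+\ell\le D-1$. For $t_0<s<\bar t$, the choice of $\bar t$ gives $d(x_0,u[s])<D-1$. One more letter adds at most 1, so
$$d(x_0,u[s])\le D\le8m^2\qquad\text{for all }s\le\bar t. \tag{3}$$
Also, if $\bar t<|u|$ then $d(x_0,u[\bar t])\ge D-3$.

In the fine trial of this attempt, $R=O(m^6\kappa/\eta^2)$. By (3), the deficit of the trial never exceeds
$$3\ell+(mR+1)(8m^2+3\ell)=O(m^9\kappa/\eta^2).$$
By (2) and the choice of $c_0$, the trial is not cut off. By (E2), all its averages $F^p(s)$ are within $\alpha$ of $r(x_0,u[s])$. It is therefore steady and meets the node with margin $3\alpha$. If $\bar t<|u|$, it also has $v\bar t-F(\bar t)\ge D-4$. So it is accepted. Hence the node is not discarded, and $t^*\le\bar t$.

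Suppose the node is split at $(s,\theta)$. Every accepted value at $s$ is more than $5\alpha$ from $\theta$, and one of them is within $\alpha$ of $r(x_0,u[s])$. Thus $x_0$ satisfies one of the two new conditions with margin $4\alpha$. By (3), the corresponding child is good.

Suppose instead that the probe answers, and fix $s\le t^*$. Every point between the least and the greatest accepted value at $s$ is within $5\alpha$ of an accepted value. By Lemma 3.5, it is then within $8\alpha$ of one of the at most $m$ numbers $r(x,u[s])$, $x\in K$. So the accepted values span at most $16m\alpha$. Comparing with the faithful trial gives
$$|F^*(s)-r(x_0,u[s])|\le17m\alpha=\eta/2 .$$
This proves (i).

If $t'<|e|$, then $t^*<|u|$, and the acceptance rule gives $d(x_0,u[t^*])\ge D-9/2$. Subtracting $d(x_0,u[t_0])\le8mj+\ell$ leaves at least $7m-7/2>m+5$. This proves (ii). □(Lemma 3.6)

The cycle that survives Step 2 need not be a cycle of $M$, and playing it may lead far from the sampled states. The next lemma shows that it is profitable all the same.

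**Lemma 3.7** *A good node is not discarded in Steps 1 and 2. If it reaches Step 3, then $d(q_{i_0},e_0[t])\le m+13$ for all $t\le1/\eta$.*

**Proof:** Call an edge $(i,a,i')$ *true* if $q_i\cdot a=q_{i'}$. If $(i_b,a_b,i_{b+1})$ is true, then
$$r(q_{i_b},e_b[t])=r(q_{i_b},a_b)+r(q_{i_{b+1}},e_{b+1}[t-1]).$$
By Lemma 3.6(i), inequality (1) cannot then hold, so true edges are never deleted. By (E5), choosing one index for each state of $Z$ gives a simple cycle of true edges with mean weight at least $v-\eta$. So Step 2 always finds a cycle. Together with Lemma 3.6, this proves the first claim.

Suppose Step 3 is reached, and let $\mu\in[v-\eta,1]$ be the mean weight of the last cycle. Let $W_b(t)$ be the total weight of $t$ consecutive edges of this cycle, starting with edge $b$. Then $W_b(t)\ge\mu t-k$.

Since (1) fails for all $b$ and all $t\le t^\circ$, induction on $t$ gives $|f_b(t)-W_b(t)|\le3\eta t$. Hence, for all $b$ and all $t\le t^\circ$,
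$$|r(q_{i_b},e_b[t])-W_b(t)|\le4\eta t\qquad\text{and}\qquad d(q_{i_b},e_b[t])\le5\eta t+m. \tag{4}$$
Because $t^\circ\le L\le1/\eta$, the last bound is at most $m+5$. Applying Lemma 3.6(ii) to a probe that answered with length $t^\circ$ shows that $t^\circ=L$. If $L=1/\eta$, we are done.

Otherwise $n=|Q|$ is finite and $L=3\nu m^2\ge3nk$. The states $q_{i_0}\cdot e_0[sk]$, for $s=0,1,\dots$, form an orbit of a map on $Q$. From $s=n$ on they are periodic, with period at most $n$. Choose a multiple $p$ of the period with $n\le p\le2n$.

The part of the walk between times $nk$ and $(n+p)k\le L$ is closed, and it is repeated forever. By (4), its expected payoff is at least
$$pk\mu-4\eta(2n+p)k\;\ge\; pk(v-13\eta).$$
Any $t>L$ is the sum of some $t'\in[nk,(n+p)k]$ and a multiple of $pk$. Therefore
$$d(q_{i_0},e_0[t])\le5\eta t'+m+13\eta(t-t')\le m+13\eta t ,$$
and the second claim follows. □(Lemma 3.7)

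Now consider Step 3 at a good node, and let $u$ be the word it tries. By Lemma 3.7, every prefix of $u\rho'$ has deficit from $x_0$ at most
$$8m(m-1)+\ell+(m+13)+3\ell\le8m^2 .$$
A copy of $u\rho'$ lasts at least $1/\eta$ rounds. So after $t$ rounds, a faithful endless trial has deficit at most $3\ell+8m^2(\eta t+1)$. By (2), its shortfall is at most $3\ell+8m^2+\Lambda/\eta\le B_0$, and it is never cut off. By (E4), the node is not discarded in Step 3.

We have shown that the root is good, that a good node is never discarded, and that a good node which splits has a good child. So the procedure never runs out of nodes. By Lemma 3.5 it never makes an $m$-th split. Therefore it does not give up. □(Lemma 3.3)

### 3.3 Choosing the Level

We first remove the need to know $H$. Let $B=\lceil\Phi_\nu(T)\rceil$ and $\eta_0=B/T$. Either $B^3\ge\nu T^2$ or $B^4\ge T^3$, and so
$$\min\{\nu,1/\eta_0\}/\eta_0^2\le B. \tag{5}$$

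Write $m_H=H\Lambda+1$. Call $H$ a *guess* if it is a power of 2 and $m_H^9\eta_0\le1$. For a guess $H$, put $\eta_H=1/\lfloor1/(m_H^9\eta_0)\rfloor$. Then
$$m_H^9\eta_0\le\eta_H\le2m_H^9\eta_0 ,$$
and both $H$ and $1/\eta_H$ are at most $T$.

The procedure $\mathrm{TRY}(\lambda)$ runs $\mathrm{HOLD}(\lambda,H,\eta_H)$ for each guess in turn, and gives up when all of these have given up. By Lemma 3.3(a) and (5), the guess $H$ contributes shortfall $O(B/m_H)$. So the shortfall of $\mathrm{TRY}(\lambda)$ at level $\lambda$ never exceeds $B'=c_1B$, for a constant $c_1\ge1$.

Let $\lambda^*<1$ be the maximum of $V_H-9m_H^2\eta_H$ over the guesses with $|Q|\le\nu H$, or $-\infty$ if there are none. If $0\le\lambda\le\lambda^*$, then by Lemma 3.3(b), $\mathrm{TRY}(\lambda)$ gives up with probability at most $\delta/(4T)$.

Ordinary binary search does not find $\lambda^*$, because a level above $\lambda^*$ may be held for a long time and then lost. However, such a level earns a surplus while it is held, and the surplus pays for backtracking. Let $I=\lceil\log T\rceil+1$, and define $\mathrm{SEARCH}(a,b)$ as follows.

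- If $b-a\le1/T$, run $\mathrm{TRY}(a)$ until it gives up, and return.
- Otherwise let $\lambda=(a+b)/2$, and run $\mathrm{TRY}(\lambda)$ for at most $\lceil2IB'/(b-a)\rceil$ rounds. If it has not given up, say that the call *passes*, and call $\mathrm{SEARCH}(\lambda,b)$. Then, in either case, call $\mathrm{SEARCH}(a,\lambda)$ and return.

The algorithm calls $\mathrm{SEARCH}(0,1)$ and stops after $T$ rounds. If the call returns earlier, it plays arbitrarily.

**Lemma 3.8** *With probability at least $1-\delta$, the algorithm's shortfall at level $\lambda^*$ is at most $I(2I+3)B'$ at all times up to $T$.*

**Proof:** The claim is trivial if $\lambda^*<0$. There are fewer than $4T$ calls. So with probability at least $1-\delta$, no run of $\mathrm{TRY}(\lambda)$ with $\lambda\le\lambda^*$ gives up. Assume this.

A call with $a\le\lambda^*$ never returns, since it could return only after $\mathrm{TRY}(a)$ gave up. It follows that no call has $b\le\lambda^*$. Indeed, the first such call would be the lower half of a call whose midpoint is at most $\lambda^*$. That call passes, and its upper half never returns.

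So every call either has $a\le\lambda^*<b$, or is *high*, meaning $a>\lambda^*$. Stop the play at any time, and charge each call the shortfall at level $\lambda^*$ of its own run of TRY.

There are at most $I$ calls of the first kind, one at each depth. Such a call is charged at most $B'+1$ if $b-a\le1/T$. Otherwise it is charged at most
$$B'+\frac{b-a}{2}\left(\frac{2IB'}{b-a}+1\right).$$
Both amounts are at most $(I+2)B'$.

A high call is charged at most $B'$. If it passes, it has held a level exceeding $\lambda^*$ by at least $(b-a)/2$ for the full allotted time, so it is charged at most $B'-IB'$. Let $s$ be the number of high calls that have passed.

Only a call that passes can have two children. So the recursion tree has at most $s+I+1$ leaves, and at most $I(s+I+1)$ calls. The total charge is at most
$$I(I+2)B'+I(s+I+1)B'-sIB'=I(2I+3)B'.$$
□(Lemma 3.8)

Take any $H$ with $|Q|\le\nu H$, and let $H'$ be the power of 2 in $[H,2H)$. If $H'$ is not a guess, then the regret is at most $T<m_{H'}^9B$. If it is a guess, then
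$$V_H\le V_{H'}\le\lambda^*+18m_{H'}^{11}B/T .$$
In both cases, on the event of Lemma 3.8,
$$\mathit{REGRET}_H(t)=O\big((H\Lambda)^{11}\Phi_\nu(T)\big)\qquad\text{for all }t\le T.$$

Finally, to remove knowledge of the horizon, run this algorithm afresh in epochs $i=0,1,\dots$, with horizon $2^i$ and confidence parameter $\delta/2^{i+1}$. This is legitimate because the starting state was arbitrary. Since $\Phi_\nu(2t)\ge2^{2/3}\Phi_\nu(t)$, the bounds for the epochs sum geometrically to the bound claimed. Round $t$ lies in an epoch of length at most $t$, which gives the running time. □(Theorem 3.1)

## 4 Games Against Slowly Cooling Adversaries

When transitions are deterministic and states are visible, regret of order $\sqrt T$ is attainable, up to logarithmic factors [10]. With hidden states, the informative actions may all be costly. Chen et al. [1] use this effect, with a combination lock, to prove a $T^{2/3}$ lower bound for a class of episodic environments.

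We also use a combination lock, as in [1, 5], but ours can be entered at any position for a price. The additional ingredient is that a wrong move makes the adversary less generous only *gradually*. The more states it has, the better it conceals which move was wrong. This raises the exponent from $2/3$ to $3/4$.

**Theorem 4.1** *Let $G$ be penny-matching or contract. For every sufficiently large $T$ there is an $H=O(\log^4T)$ such that the following holds. For every $\nu\in\{1,2,\dots,\infty\}$ and every randomized strategy, there is a finite PSA with at most $\nu H$ states against which*
$$E[\mathit{REGRET}_H(T)]=\Omega\big(\Phi_\nu(T)/\log^2T\big).$$
*If $\nu=1$, this PSA has cover time at most $H$.*

**Proof:** Replacing $\nu$ by $\min\{\nu,\lfloor T^{1/4}\rfloor\}$ changes $\Phi_\nu(T)$ by at most a constant factor. So assume $\nu\le T^{1/4}$, and write $\Phi=\Phi_\nu(T)=\nu^{1/3}T^{2/3}$. Let $b$ be the least integer for which $k=2^b-2$ is at least $\log(4T)$. Put
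$$\epsilon=\frac{(\nu/T)^{1/3}}{8k},\qquad \Delta=\frac{\epsilon}{\nu} .$$
Then
$$\epsilon(k+\nu)\le2k\nu\epsilon\le\frac14,\qquad k^2\nu\Delta^2=\frac1{64\Phi}. \tag{6}$$

**The adversary.** Read the $k+2$ strings of $b$ bits as *commands*. Two are *guesses*, called 0 and 1. The others are *restarts* $R_i$, with $i$ taken modulo $k$. The adversary has *moods* $e_i$ and $z_i$ for $i$ modulo $k$, and $y_1,\dots,y_\nu$. Their biases are
$$\beta(e_i)=\tfrac12,\qquad\beta(z_i)=\tfrac34,\qquad\beta(y_j)=\tfrac34-j\Delta ,$$
all of which lie in $[1/2,3/4]$. Given a secret $s\in\{0,1\}^k$, the commands act as follows.

- The restart $R_i$ leads from every mood to $e_i$.
- From $e_i$ or $z_i$, the correct guess $s_i$ leads to $z_{i+1}$, and the other guess leads to $y_1$.
- From $y_j$, both guesses lead to $y_{\min\{j+1,\nu\}}$.

Let $\gamma_0=1/2$ for penny-matching and $\gamma_0=0$ for contract. In a state of bias $\gamma_0$, both actions have expected payoff $\gamma_0$. In a state of bias $\beta\ge1/2$, the best expected payoff is $\beta$, attained by playing 1.

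The PSA $M_s$ has, for each mood $p$, a *pay state* of bias $\beta(p)$. Both actions lead from it to the root of a complete binary tree of depth $b$ belonging to $p$. The internal vertices of the tree are states of bias $\gamma_0$. Each leaf is identified with the pay state of the mood to which the corresponding command leads. Play starts at the root belonging to $y_\nu$.

Thus play proceeds in *blocks* of $b+1$ rounds. In each block the learner spells a command and then plays once at the pay state of the new mood. There are $(2k+\nu)(k+2)$ states.

From anywhere, any given state belonging to $e_i$, $z_i$ or $y_1$ can be visited by finishing the current block and issuing three suitable commands. Random play does this within $4(b+1)$ rounds with probability at least $(k+2)^{-3}$. There are $(2k+1)(k+2)$ such states. So for some $H=O(k^3b^2)=O(\log^4T)$, random play visits all of them within $H$ rounds with probability greater than $1/2$.

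We take $H\ge(2k+1)(k+2)$, so that $M_s$ has at most $\nu H$ states. If $\nu=1$, the states just considered are all the states, and the cover time is at most $H$.

Guessing correctly forever, and playing 1 at the pay states, follows a cycle of $H$-accessible states. Hence $V_H\ge(b\gamma_0+3/4)/(b+1)\ge\gamma_0$. Define the *loss* of a block that enters mood $p$ to be $3/4-\beta(p)\ge0$. The expected regret is at least the expected total loss of the $T'=\lfloor T/(b+1)\rfloor$ complete blocks. From now on we consider only these blocks.

**The secret is hard to find.** An *episode* consists of a restart and all guesses before the next restart. It *succeeds* if it begins with $k$ correct guesses. Let $J=\lfloor\Phi\rfloor$, and let $A_s$ be the event that one of the first $J$ episodes succeeds for the secret $s$. Write $P_s$ for the distribution of play against $M_s$. We claim that $P_s(A_s)\le1/2$ for some $s$.

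Let $P_\emptyset$ be the distribution of play against the automaton $M_\emptyset$ that treats every guess as wrong. A given episode succeeds for at most one secret. So the average of $P_\emptyset(A_s)$ over $s$ is at most $T2^{-k}\le1/4$. Fix $s$ with $P_\emptyset(A_s)\le1/4$.

Consider a hybrid adversary. It acts as $M_s$ until the learner completes a command that either makes an episode succeed or begins episode $J+1$. From then on it uses the bias that $M_\emptyset$ would use after the same actions. Let $P'$ be the resulting distribution. The event $A_s$ is decided by the time of the switch, so $P'(A_s)=P_s(A_s)$.

Fix any sequence of learner actions. The hybrid's biases differ from those of $M_\emptyset$ only at pay states that follow guesses in the first $J$ episodes, before the switch. The part of such an episode before the switch begins with exactly $c$ correct guesses, for some $c<k$. After its $t$-th guess, the two biases differ by
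$$\Delta\big(\min\{t,\nu\}-\min\{\max\{t-c,0\},\nu\}\big).$$
These differences lie in $[0,k\Delta]$, and their sum over all $t\ge1$ is $c\nu\Delta$. So their squares sum to at most $k^2\nu\Delta^2$.

The Kullback–Leibler divergence, in nats, between coins of biases $p,p'\in[1/2,3/4]$ is at most $(p-p')^2/(p'(1-p'))\le6(p-p')^2$. By the chain rule and (6),
$$\mathrm{KL}(P_\emptyset\,\|\,P')\le6Jk^2\nu\Delta^2<1/8 .$$
Pinsker's inequality gives $P'(A_s)\le P_\emptyset(A_s)+1/4\le1/2$, which proves the claim.

**Not finding it is expensive.** Suppose $A_s$ does not occur in play against $M_s$. Each restart loses $1/4$, so if there are more than $J$ episodes the loss is at least $\Phi/4$.

Otherwise no episode succeeds. In every episode, each guess from number $k+\nu-1$ on then enters $y_\nu$ and loses $\epsilon$. By (6), an episode with $t$ guesses loses at least
$$\tfrac14+\epsilon(t+1-k-\nu)\ge\epsilon(t+1),$$
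which is $\epsilon$ for each of its blocks. Each block before the first restart also loses $\epsilon$. So the total loss is at least $\epsilon T'\ge\Phi/(16k(b+1))$.

Losses are nonnegative and $P_s(A_s)\le1/2$. The expected regret against $M_s$ is therefore at least $\Phi/(32k(b+1))=\Omega(\Phi/\log^2T)$. □(Theorem 4.1)

Theorem 3.1 with $\delta=1/T$ bounds the expected regret against these same adversaries by $\Phi_\nu(T)$ times a power of $\log T$, so the two theorems match for every $\nu$. In particular, for any fixed $\xi>0$, no strategy guarantees expected regret $\mathrm{poly}(C)\,T^{2/3-\xi}$ against all PSAs of cover time $C$, and none guarantees $\mathrm{poly}(H)\,T^{3/4-\xi}$ against PSAs of unrestricted size.
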